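# On Optimal Estimation of the Dominant Eigenvector of the Expectation of a High-Dimensional Random Matrix

Claude

*Autonomous unpublished manuscript*

Suppose that $k$ independent copies of a symmetric random matrix with matrix variance $V$ are observed, and that the mean has spectral gap $\Delta$. An estimator built from the Oja–Karhunen iteration, averaged over all orderings of the sample, is shown to find the dominant eigenvector with mean squared sine error at most $(1+\varepsilon)V/(k\Delta^2)$. No moments beyond the second are assumed. Bounds for $V$, $\Delta$ and the norm of the mean must be known, and $k$ must exceed a logarithmic threshold set by that norm and by a second variance parameter, which is often far smaller than $V$. The constant one is best possible. Under the same assumptions the eigenvector of the sample mean can fail completely.

## 1. INTRODUCTION

Principal component analysis, matrix completion and community detection all lead to the following problem. Independent copies $A_1,\dots,A_k$ of a real symmetric $n\times n$ random matrix are observed, and the dominant eigenvectors and eigenvalues of $A=E\{A_1\}$ are wanted. Oja and Karhunen [20] treated it by the recursion

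$$X_j=(I+\gamma_jA_j)X_{j-1},\tag{1}$$

with orthonormalization after each step. For matrices without special structure they advised diagonalizing the sample mean, and they measured their algorithm against that method. We ask how many samples the problem itself requires when $n$ is large and only variances are controlled.

Our estimators come from (1) with a constant gain and no normalization, averaged over all orderings of the sample. The average is the last term of the recursion

$$X_\emptyset=I,\qquad X_S=\frac1{|S|}\sum_{j\in S}(I+\gamma A_j)X_{S\setminus\{j\}}\qquad(S\subset\{1,\dots,k\}).\tag{2}$$

It equals $\sum_q\binom kq\gamma^qU_q$, where

$$U_q=\frac{(k-q)!}{k!}\sum_{i_1,\dots,i_q\ \text{distinct}}A_{i_1}\cdots A_{i_q}.\tag{3}$$

For a polynomial $f(z)=\sum f_qz^q$ of degree at most $k$, put $f^\sharp=\sum f_qU_q$. This matrix is a linear combination of outputs of (2) for several gains. It is symmetric, and $E\{f^\sharp\}=f(A)$.

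Two parameters of the noise $Z=A_1-A$ govern the error. One is $V=\|E\{Z^2\}\|$. The other, $W$, is defined in Section 2. It is at most $V$ and at most the norm of the covariance matrix of the entries of $Z$. In the high-dimensional models of Section 7, $W/V$ is $O(n^{-1})$ or $O(n^{-1/2})$.

Let the two largest eigenvalues of $A$ differ by at least $\Delta$, let $c_1$ be the dominant unit eigenvector, and let $\|A\|\le L\Delta$ with $L\ge1$. In the present paper we construct an estimator $x$, which uses $\Delta$, $L$ and $V$, such that

$$E\{\sin^2\angle(x,c_1)\}\le(1+\varepsilon)\frac V{k\Delta^2}\qquad\text{whenever}\qquad k\ge C_\varepsilon\Big(\frac W{\Delta^2}+L^2\Big)\log(nL).\tag{4}$$

Thus the error predicted by first order perturbation theory can be attained down to $k=V/\Delta^2$, as long as the condition in (4) holds. Together with a lower bound, this identifies the limiting minimax error as $\min\{1,V/(k\Delta^2)\}$ in the regime of Theorem 4. The term $W\log n$ in (4) is necessary. For several separated eigenvalues we give a finer bound, which depends on the whole covariance of the noise, and we estimate the eigenvalues as well. The estimators are not one-pass algorithms. They can be computed in polynomial time, with a large exponent, when $L$ is bounded.

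The general bounds known so far lose a logarithm. The robust mean of Minsker [18] needs only second moments but has error of order $(V\log n/k)^{1/2}$. For bounded samples, Jain et al. [13] showed that (1) reaches the order $V/(k\Delta^2)$ after an initial stage that exceeds $V/\Delta^2$ by at least a logarithmic factor. Gu et al. [10] removed the boundedness and determined the sample size up to polylogarithmic factors. Dey [7] showed that (1) really needs a logarithm on Gaussian data. For the sample mean the logarithm can be removed when the summands are Gaussian or suitably bounded [2, 3, 5], but Section 7 shows that (4) is false for the sample mean.

Sharp thresholds for sparse or heavy-tailed noise have been reached in particular models by counting self-avoiding or non-backtracking walks [12, 17, 19]. The closest result is that of Ding, Hopkins and Steurer [8], for a single matrix with a delocalized rank one mean and independent entries of equal variance. They reach the Gaussian threshold and leave the optimal correlation open. Their sampling model is different from ours. Here the entries may be dependent, the mean may have full rank, and the correlation is optimal in the worst case.

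Several ingredients of the proof are borrowed. Multilinearity is used to avoid higher moments in [8, 12], and unbiased matrix products such as (3) appear in [6, 15]. We expand $f^\sharp$ by Hoeffding's decomposition [11] and Kato's contour integrals [14], and bound the terms through a creation operator. Such operators are standard in free probability, and Bandeira et al. [4] have recently developed the Fock space approach to matrix concentration. Lemma 2 is an estimate of that kind, and we claim no novelty for its Gaussian case. The parameter $W$ is a relative of those in [2, 22].

## 2. VARIANCE OF THE AVERAGED ITERATION

Assume throughout:

A1. *The $A_j$ are independent, identically distributed, real symmetric and square integrable, and $n\ge2$.*

We write $|\cdot|$ for the Euclidean or Frobenius norm and $\|\cdot\|$ for the operator norm. For random complex vectors or matrices, $\langle Y,Y'\rangle=E\operatorname{tr}Y^*Y'$ and $\|Y\|_2^2=\langle Y,Y\rangle$.

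Let $Z_j=A_j-A$, and let $Z,Z'$ be independent copies of $Z_1$. For square integrable functions $\varphi,\psi$ with values in $\mathbb C^n$ and Hermitian $M\succeq0$, put

$$\Phi_M(\varphi,\psi)=E\{\varphi(Z')^*ZMZ'\psi(Z)\},\qquad W=\sup_{0\preceq M\preceq I,\ \|\varphi\|_2\le1}|\Phi_M(\varphi,\varphi)|.$$

The form $\Phi_M$ is Hermitian, so $|\Phi_M(\varphi,\psi)|\le W\|M\|\,\|\varphi\|_2\|\psi\|_2$. It is unchanged when constants are added to $\varphi$ or $\psi$. Set

$$\sigma^2=V/k,\qquad w^2=W/k,\qquad\mathcal S(M)=E\{ZMZ\}/k.$$

LEMMA 1. (a) *$W\le V$, and $W\le v^2:=\sup\operatorname{Var}(\operatorname{tr}MA_1)$, the supremum being over real $M$ with $|M|=1$.*

(b) *$E|x^*Zy|^2\le W$ for unit vectors $x,y\in\mathbb C^n$. Hence $\mathcal S(P)\preceq rw^2I$ for an orthogonal projector $P$ of rank $r$, and $V\le nW$.*

(c) *If $A_1=uu^T$ and $E(u^Tx)^4\le\mu$ for all real unit $x$, then $W\le\mu\sqrt n$.*

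*Proof.* (a) The first bound is the Cauchy–Schwarz inequality. With $D_a=E\{\varphi_a(Z)Z\}$ we have

$$\Phi_M(\varphi,\varphi)=\sum_{a,b}e_a^TD_bM\bar D_ae_b.\tag{5}$$

The modulus of this sum is at most $\sum_{a,b}|D_be_a||D_ae_b|\le\sum_a|D_a|^2\le v^2\|\varphi\|_2^2$.

(b) Take $M=I$ and $\varphi=\chi(Z)y$, with $\chi$ scalar and $\|\chi\|_2=1$. This gives $|E\{\bar\chi Z\}y|^2\le W$. Now choose $\chi$ proportional to $x^*Zy$.

(c) We may center $\varphi$ and then, by (5), replace $Z,Z'$ by $uu^T,u'u'^T$. Write $\varphi'=\varphi(Z')$. The inequality $2ab\le ta^2+b^2/t$ with $t=|u|/|u'|$, together with symmetry, gives

$$|\Phi_M(\varphi,\varphi)|\le E\{|u^TMu'|\,|u^T\varphi'|^2\,|u|/|u'|\},$$

where the integrand is zero if $u'=0$. By Minkowski's inequality the fourth moment bound extends to complex unit vectors, and $E|u|^4\le n^2\mu$. Hölder's inequality in $u$, with exponents $4,2,4$, completes the proof.

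Let $E_i$ denote expectation over $Z_i$ alone. Let $\mathcal H_j$ be the space of square integrable random matrices with $n$ rows whose Hoeffding decomposition has only terms of order $j$. These spaces are mutually orthogonal, and $\sum_i\|Y-E_iY\|_2^2=j\|Y\|_2^2$ on $\mathcal H_j$. The operator

$$\mathcal CY=\frac1k\sum_{i=1}^kZ_i\,E_iY$$

maps $\mathcal H_j$ into $\mathcal H_{j+1}$. It multiplies each term by a sample that the term has not yet used.

LEMMA 2. *For $Y\in\mathcal H_j$ and $M\succeq0$,*

$$\langle\mathcal CY,M\mathcal CY\rangle\le\langle Y,\mathcal S(M)Y\rangle+jw^2\|M\|\,\|Y\|_2^2.\tag{6}$$

*In particular, for an orthogonal projector $P$ of rank $r$,*

$$\|\mathcal CY\|_2^2\le(\sigma^2+jw^2)\|Y\|_2^2,\qquad\|P\mathcal CY\|_2^2\le(r+j)w^2\|Y\|_2^2.\tag{7}$$

*Proof.* It suffices to treat one column. The left side of (6) is

$$k^{-2}\sum_{i,l}\langle Z_iE_iY,MZ_lE_lY\rangle.$$

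By independence and Jensen's inequality, the terms with $i=l$ contribute at most $\langle Y,\mathcal S(M)Y\rangle$.

For $i\ne l$, condition on all samples other than $Z_i,Z_l$. Then $E_iY$ is a function of $Z_l$ and $E_lY$ is a function of $Z_i$, so the term is a value of $\Phi_M$. After centering both functions and removing the conditioning, it is bounded by

$$W\|M\|\,\|E_i(Y-E_lY)\|_2\|E_l(Y-E_iY)\|_2\le\tfrac12W\|M\|\big(\|Y-E_lY\|_2^2+\|Y-E_iY\|_2^2\big).$$

The sum over $i\ne l$ is at most $kW\|M\|\,j\|Y\|_2^2$. This proves (6), and (7) follows from Lemma 1(b).

Let $G=G(z)=(zI-A)^{-1}$ and

$$G_j=(G\mathcal C)^jG=k^{-j}\sum_{i_1,\dots,i_j\ \text{distinct}}GZ_{i_1}G\cdots Z_{i_j}G.$$

The sign $\oint$ will include the factor $dz/2\pi i$.

LEMMA 3. *If $\deg f\le k$ and the contour encloses the spectrum of $A$, then*

$$f^\sharp=\sum_{j=0}^ka_j\oint fG_j,\qquad a_j=\frac{k^j(k-j)!}{k!}\le\min\{e^j,(1-j/k)^{-j}\}.\tag{8}$$

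*Proof.* Substitute $A_i=A+Z_i$ in (3). The terms with $j$ noise factors add up to

$$a_jk^{-j}\sum_{i_1,\dots,i_j\ \text{distinct}}\ \sum_{p_0+\dots+p_j=q-j}A^{p_0}Z_{i_1}A^{p_1}\cdots Z_{i_j}A^{p_j}.$$

Expanding $G$ at infinity shows that this is $a_j\oint z^qG_j$. The bounds follow from $a_j=\prod_{i<j}(1-i/k)^{-1}\le j^j/j!$.

## 3. APPROXIMATION OF THE SPECTRAL PROJECTORS

From now on the samples are divided by $\Delta$. Let $\lambda_1\ge\dots\ge\lambda_n$ be the eigenvalues of $A$, with orthonormal eigenvectors $c_i$. Fix $s<n$. Let $P$ project onto the span of $c_1,\dots,c_s$, and put

$$Q=I-P,\qquad R_i=\sum_{l>s}\frac{c_lc_l^T}{\lambda_i-\lambda_l},\qquad\mathcal T_i(M)=\mathcal S(R_iMR_i)\qquad(i\le s).$$

For given $L\ge1$ and $h\ge2$, assume:

A2. *$\|A\|\le L$, and $\lambda_i-\lambda_{i+1}\ge1$ for $i\le s$.*

A3. *$\sigma^2\le h$, and there is a real symmetric $H$ such that $I\preceq H\preceq hI$, $QHQ$ commutes with $A$, and $I+\mathcal T_s(H)\preceq H$.*

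A4. *$k\ge C_0(W+L^2)\log(nL)$.*

If $\kappa=\sigma^2/(\lambda_s-\lambda_{s+1})^2<1$, then A3 holds with $H=I/(1-\kappa)$ and a suitable $h$. The estimators do not use $H$.

The letter $C$ denotes constants depending only on $s$ and $h$. Except in Lemmas 4 and 5, where $m$ is arbitrary, we take $m=\lceil C_1\log(nL)\rceil$. The constant $C_1$ is chosen large first and $C_0$ afterwards. By A4, both $mw^2$ and $mL^2/k$ are then as small as we please. Put

$$K=2h,\qquad\Lambda=2L+K+2,\qquad\rho=1/(8h),\qquad\theta^2=1-4\rho.$$

LEMMA 4. *For $0<\delta<1$ there are $\eta_\delta\in(0,\delta/4]$ and $C_\delta$, depending only on $\delta$ and $h$, with the following property. For all $L\ge1$ and all integers $m\ge1$ there is a real polynomial $f$ of degree at most $C_\delta L^2m$ such that*

(i) *$|f(z)-1|\le e^{-3m}$ for $|z|\le2\eta_\delta$;*

(ii) *$|f(z)|\le e^{-3m}$ for $\delta\le|\operatorname{Re}z|\le\Lambda$, $|\operatorname{Im}z|\le K$;*

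(iii) *$|f(x+d)|\le\exp\{C_\delta m(1+|d|^2)-x^2/(2K^2)\}$ for $x\in[-\Lambda,\Lambda]$, $d\in\mathbb C$.*

*Proof.* Consider the image of $\{|\operatorname{Re}z|\ge\delta,\ |\operatorname{Im}z|\le K\}$ under $e^{-z^2/K^2}$, with the point $0$ added. It is a compact subset of $\{|y|\le e\}$. It misses the ray $[1,\infty)$, since $\operatorname{Re}z^2\le0$ implies $0<|\operatorname{Im}z^2|/K^2\le2<\pi$. Let $3a$ be its distance from the ray. The sets

$$Y_0=\{|y|\le4,\ \operatorname{dist}(y,[1,\infty))\ge2a\},\qquad Y_1=\{|y-1|\le a\}$$

are disjoint and symmetric about the real axis, and their union has connected complement. By Runge's theorem there is a real polynomial $p$ with $p(0)=0$, $|p|\le0.01$ on $Y_0$, and $|p-1|\le0.01$ on $Y_1$.

Let $y(z)=(1-z^2/(K^2\ell))^\ell$, where $\ell=\max\{\ell_0,\lceil\Lambda^2/K^2\rceil\}$. For real $|x|\le\Lambda$, the triangle inequality gives

$$|y(x+d)|\le\Big(1+\frac{-x^2+2|x||d|+|d|^2}{K^2\ell}\Big)^\ell\le\exp\frac{3|d|^2-x^2/2}{K^2}.\tag{9}$$

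By (9) and locally uniform convergence, $\ell_0$ can be fixed independently of $L$ so that $|y(z)-e^{-z^2/K^2}|\le a$ on the region in (ii). There $y(z)\in Y_0$. Since $|y(z)-1|\le e^{|z|^2/K^2}-1$, we also have $y(z)\in Y_1$ for $|z|\le2\eta_\delta$ if $\eta_\delta$ is small.

The majority polynomial $\omega(t)=\sum_{i\ge m}\binom{2m-1}it^i(1-t)^{2m-1-i}$ satisfies

$$\omega(t)+\omega(1-t)=1,\qquad|\omega(t)|\le\big(4|t|(1+|t|)\big)^m.$$

Hence $f=\omega\circ p\circ y$ satisfies (i) and (ii). Finally $|f|\le|y|(2+|y|)^{C'm}$ with $C'$ depending only on $p$, so (iii) follows from (9).

We use two such polynomials. The *coarse filter* has $\delta=\rho/2$, and its radius $\eta_\delta$ is called $\eta_1$. The *fine filter* has $\delta=\eta_1/2$, and its radius is called $\eta$. For real $|b|\le L+1$ write $f_b(z)=f(z-b)$.

The next lemma disposes of the terms of high order. It does not use A3 or A4.

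LEMMA 5. *Let $f$ be either filter, with $\deg f<k$, and let $F_j$ be the term of order $j$ in (8) for $f_b^\sharp$. There is a constant $C_2\ge1$ such that, if $mw^2\le1/C_2$, then for all real unit vectors $x,y$,*

$$\|x^TF_jy\|_2\le we^{-3j}\qquad\text{for }j>C_2m(1+\sigma^2).\tag{10}$$

*For $zf_b$ in place of $f_b$, the same holds with an extra factor $2Lj$. Moreover,*

$$\|x^T(f_b^\sharp-f_b(A))y\|_2\le C(m,\sigma)\,w,\tag{11}$$

*where $C(m,\sigma)$ increases with $\sigma$ and does not depend on $n,k,L$.*

*Proof.* Integrate over the curve at distance $r=\max\{1,\sqrt{j/m}\}$ from $[-L,L]$. On it $\|G\|\le1/r$. By (iii), the integral of $|f_b|$ along it is at most $e^{Cmr^2}$, uniformly in $L$. Use the second inequality of (7) for the leftmost $\mathcal C$ in $x^TG_jy$, and the first inequality for the others. For $j\ge1$ this yields

$$\|x^TF_jy\|_2\le w\sqrt j\,e^{j+Cmr^2}\Big(\frac{\sigma^2+jw^2}{r^2}\Big)^{(j-1)/2}.$$

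In the range of (10), $mr^2=j$ and the fraction is at most $2/C_2$. This proves (10) for large $C_2$. The remaining terms are bounded by the same display, which gives (11). Finally, $|z|\le2Lj$ on the curve.

Put $J=\lceil C_2m(1+h)\rceil$. By A4 we may assume that $Jw^2$ is small, that both filters have degree less than $k$, and that $a_j\le\theta^{-j/2}$ for $j\le J$.

Call a function $B$ of the matrix $A$ *admissible* if either $\|B\|\le1/K$, or

$$\|B\|\le1/\eta\quad\text{and}\quad BQ=\sum_{l>s}\frac{c_lc_l^T}{z-\lambda_l}\ \text{ for some $z$ with }\operatorname{Re}z\ge\lambda_s-\rho.$$

LEMMA 6. *Let $B_1,\dots,B_p$ be admissible, $Y\in\mathcal H_q$, and $p+q\le J$. Then*

$$\|B_p\mathcal C\cdots B_1\mathcal CY\|_2\le C\theta^p\|Y\|_2.$$

*If $q=0$ and $p\ge1$, the right side may be multiplied by $\sigma$.*

*Proof.* Let $B$ be admissible of the second kind. For $l>s$ we have $|z-\lambda_l|\ge(1-\rho)(\lambda_s-\lambda_l)$. Split $B=BQ+BP$. Since $QHQ$ commutes with $A$,

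$$B^*HB\preceq\frac{1+\rho}{(1-\rho)^2}R_sHR_s+\Big(1+\frac1\rho\Big)\frac h{\eta^2}P.$$

By A3, $\mathcal T_s(H)\preceq H-I\preceq(1-8\rho)H$. With Lemma 1(b) this gives

$$\mathcal S(B^*HB)\preceq(1-5\rho)H+Cw^2I.$$

The same holds for $B$ of the first kind, because then $\mathcal S(B^*HB)\preceq I/4$. As $Jw^2$ is small, (6) shows that

$$\langle\mathcal CBY',H\mathcal CBY'\rangle\le\theta^2\langle Y',HY'\rangle\qquad(Y'\in\mathcal H_j,\ j\le J).$$

Iterate this inequality. The rightmost $\mathcal C$ costs a factor $(\sigma^2+qw^2)^{1/2}$, and $B_p$ costs at most $1/\eta$.

Fix $i\le s$ and write $\lambda,c,R$ for $\lambda_i,c_i,R_i$. Let $\Gamma_i$ be the circle $|z-\lambda|=\eta$, and define

$$\Pi_j=\oint_{\Gamma_i}G_j,\qquad\Pi=\sum_{j\le J}a_j\Pi_j.$$

Thus $E\{\Pi\}=\Pi_0=cc^T$. The point of the next lemma is that $n$ does not appear in it.

LEMMA 7. *For $1\le j\le J$,*

(a) $\|\Pi_j\|_2\le C\sigma j\theta^j$;

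(b) $\|\Pi_jc-(R\mathcal C)^jc\|_2\le Cwj^2\theta^j$;

(c) $\operatorname{tr}\Pi_j=0$ *and* $\big\|\oint_{\Gamma_i}z\operatorname{tr}G_j\big\|_2\le Cwj\theta^j$.

*Proof.* Write $G=G^\circ+cc^T/(z-\lambda)$. The matrices $G$, $G^\circ$ and $GQ$ are admissible on $\Gamma_i$, and the last two are analytic inside it.

(a) Replace the factors $G$ by $G^\circ$ one at a time, starting from the right. Since all factors are symmetric, we obtain

$$G_j=(G^\circ\mathcal C)^jG^\circ+\frac1{z-\lambda}\sum_{p+q=j}(G\mathcal C)^p[c\,y_q^T],\qquad y_q=(G^\circ\mathcal C)^qc.\tag{12}$$

The first term integrates to zero. Apply Lemma 6 to $y_q$, and then to $cy_q^T\in\mathcal H_q$.

(b) We have $G_jc=(G\mathcal C)^jc/(z-\lambda)$ and

$$(G\mathcal C)^jc=(GQ\mathcal C)^jc+\sum_{p+q=j-1}(G\mathcal C)^pGP\mathcal C(GQ\mathcal C)^qc.$$

By Cauchy's formula the first term contributes $(R\mathcal C)^jc$. By Lemma 6 and (7), each other term has norm at most $Cw\sqrt j\,\theta^j$.

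(c) Let $t_j(z)=k^{-j}\sum\operatorname{tr}(GZ_{i_1}\cdots GZ_{i_j})$, summed over distinct indices. Cyclic invariance of the trace gives $t_j'=-j\operatorname{tr}G_j$. Hence $\operatorname{tr}\Pi_j=0$ and $\oint_{\Gamma_i}z\operatorname{tr}G_j=j^{-1}\oint_{\Gamma_i}t_j$. Replacing factors as in (a) shows that $t_j$ differs from an analytic function by

$$\frac1{z-\lambda}\sum_{p+q=j-1}c^T\mathcal C(G^\circ\mathcal C)^q(G\mathcal C)^pc.$$

Each term again has norm at most $Cw\sqrt j\,\theta^j$.

Call a random matrix $N$ *negligible* if $|EN|\le e^{-2m}$ and $\|N-EN\|_2\le we^{-2m}$.

LEMMA 8. *Let $f$ be either filter, with parameters $\delta$ and $\eta_\delta$.*

(a) *If $b\ge\lambda_s$ and $|b-\lambda_l|\ge2\delta$ for all $l\le s$, then $f_b^\sharp$ is negligible.*

(b) *If $|b-\lambda_i|\le\eta_\delta$, then $f_b^\sharp-\Pi$ and $(zf_b)^\sharp-\sum_{j\le J}a_j\oint_{\Gamma_i}zG_j$ are negligible.*

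*Proof.* By (10), applied to each entry, the terms of (8) with $j>J$ have total norm at most $CnLwe^{-3m}$.

For $j\le J$, take as contour the circles $\Gamma_1,\dots,\Gamma_s$ together with the boundary of the rectangle

$$-L-K\le\operatorname{Re}z\le\lambda_s-\rho,\qquad|\operatorname{Im}z|\le K.$$

On this contour $G$ is admissible. Hence $|G|\le C\sqrt n$, and by Lemmas 6 and 1(b),

$$\|G_j\|_2\le C\sigma\sqrt n\,\theta^j\le Cnw\theta^j\qquad(1\le j\le J).$$

By Lemma 4, $|f_b|\le e^{-3m}$ on the whole contour, except that in case (b) we have $|f_b-1|\le e^{-3m}$ on $\Gamma_i$. Each matrix in the statement therefore has mean of norm at most $CnL^2e^{-3m}$, and centered part of norm at most $CnL^2we^{-3m}$. For large $C_1$ we have $CnL^2\le e^m$.

It remains to find suitable shifts $b$ from the data. Call a point $b\in\eta\mathbb Z$ with $|b|\le L+1$ *active* if $\operatorname{tr}f_b^\sharp>1/2$ for the fine filter. Let $b_1$ be the largest active point, and let $b_{i+1}$ be the largest active point below $b_i-1/2$. If there is no such point, use $0$.

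LEMMA 9. *On an event $\Omega$ of probability at least $1-w^2e^{-2m}$, we have $\lambda_i\le b_i<\lambda_i+\eta_1$ for all $i\le s$.*

*Proof.* The trace of a negligible matrix has mean at most $1/4$ in modulus and variance at most $nw^2e^{-4m}$. Also $\operatorname{tr}\Pi=1$, by Lemma 7(c). Apply Lemma 8 and Chebyshev's inequality at the grid points, of which there are at most $CL$. With the stated probability, the grid point in each $[\lambda_i,\lambda_i+\eta)$ is active, and no grid point $b\ge\lambda_s$ at distance at least $\eta_1$ from all of $\lambda_1,\dots,\lambda_s$ is active. Since $\eta\le\eta_1\le1/4$ and the gaps are at least $1$, the claim follows by induction on $i$.

Our estimate of $c_ic_i^T$ is $F=f_{b_i}^\sharp$, with the coarse filter. On $\Omega$ the shift $b_i$ has at most $C$ possible values. Hence Lemmas 4 and 8 give, on $\Omega$,

$$F=f_{b_i}(A)+(\Pi-cc^T)+N,\qquad\|1_\Omega N\|_2\le Cwe^{-2m},\qquad|f_{b_i}(A)-cc^T|\le e^{-2m}.\tag{13}$$

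## 4. DETERMINATION OF THE EIGENVECTORS

Since $QHQ$ commutes with $A$, we have $\mathcal T_i(H)\preceq\mathcal T_s(H)\preceq H-I$. It follows that

$$\|\mathcal T_i^j(I)\|\le h(1-1/h)^j,\qquad\tau_i:=\sum_{j\ge0}c_i^T\mathcal T_i^j(I)c_i\le h.\tag{14}$$

We shall see that $Fc_i$ has expected squared cosine at least about $1/\tau_i$ with $c_i$. With heavy tails, however, we cannot assume that $F$ is nearly of rank one. A small reserved part of the sample is used to extract the direction $Fc_i$.

THEOREM 1. *For every $s$, $h$ and $\varepsilon>0$ there is a constant $C_0$, and there are unit vector estimators $x_1,\dots,x_s$ using only the sample and $s,h,L,\varepsilon$, such that under* A1–A4

$$E\{(x_i^Tc_i)^2\}\ge\frac1{\tau_i}-\varepsilon\qquad(i=1,\dots,s).$$

*Proof.* Reserve $\lceil\alpha k\rceil$ samples, where $\alpha\le1/(4h)$. For the remaining samples, $\mathcal S$ is multiplied by at most $(1-2\alpha)^{-1}$. Thus A3 holds for them with $2H$ and $2h$. By (14), $\tau_i$ increases by at most $\varepsilon/4$ if $\alpha$ is small. Fix such an $\alpha$, and let the notation of Section 3 refer to the remaining samples. We drop the index $i$.

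Put $\psi_j=(R\mathcal C)^jc$ and $\xi=\sum_{j\le J}a_j\psi_j$. Then $c^T\xi=1$. Since $\|R\|\le1$, (6) gives

$$\langle\psi_{q+1},M\psi_{q+1}\rangle\le\langle\psi_q,\mathcal T(M)\psi_q\rangle+qw^2\|M\|\,\|\psi_q\|_2^2.$$

Use this with $M=\mathcal T^{j-q-1}(I)$ for $q=j-1,\dots,0$. By (14) and Lemma 6,

$$\|\psi_j\|_2^2\le c^T\mathcal T^j(I)c+Cj^2w^2\theta^{2j}.$$

The $\psi_j$ are orthogonal, $a_j^2\le\theta^{-j}$ for $j\le J$, and $a_j\to1$ for fixed $j$ as $k\to\infty$. Hence $E|\xi|^2\le\tau+\varepsilon/4$ for large $C_0$. By Jensen's inequality,

$$E\{\cos^2\angle(\xi,c)\}=E\{|\xi|^{-2}\}\ge1/\tau-\varepsilon/4.\tag{15}$$

Lemma 7 and (13) give

$$\|1_\Omega F\|_2\le C,\qquad\|1_\Omega(Fc-\xi)\|_2\le C(w+e^{-2m}).\tag{16}$$

Now form $F^\circ$ from the reserved samples, using the same shift $b_i$ and the coarse filter with a constant $m_0$ in place of $m$. Let $x$ be a dominant unit eigenvector of $FF^\circ F$.

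Condition on the remaining samples, on the event $\Omega$. The conditional mean of $F^\circ$ is within $e^{-3m_0}$ of $cc^T$ in operator norm. By (11), each entry of $F^\circ$ in an eigenbasis of $F$ has conditional standard deviation at most $C'w$, where $C'$ depends also on $\alpha$ and $m_0$. Computing in that basis, we find that the conditional expectation of $|FF^\circ F-(Fc)(Fc)^T|$ is at most $|F|^2(e^{-3m_0}+C'w)$. By (16), the quantity $d=|FF^\circ F-\xi\xi^T|$ therefore satisfies

$$E\{1_\Omega d\}\le C\big(e^{-3m_0}+e^{-2m}+(1+C')w\big).$$

The choice of $x$ implies $(x^T\xi)^2\ge|\xi|^2-2d$. Since $|\xi|\ge1$, we get $\sin^2\angle(x,\xi)\le2d$, and so

$$|(x^Tc)^2-\cos^2\angle(\xi,c)|\le\sqrt{2d}.$$

Choose $m_0$, $C_1$ and $C_0$ large, in this order. The theorem follows from (15) and Lemma 9.

For the largest eigenvalue, A3 can be dropped and the additive error can be made relative. This is the bound (4).

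THEOREM 2. *For every $\varepsilon>0$ there is a constant $C_0$ with the following property. Given $L$ and a number $\bar V$, there is a unit vector estimator $x$ such that*

$$E\{\sin^2\angle(x,c_1)\}\le(1+\varepsilon)\bar V/k$$

*for every distribution that satisfies $V\le\bar V$ and* A1, A2, A4 *with $s=1$.*

*Proof.* Let $\kappa=\bar V/k$ and assume $\varepsilon\le1$. A small constant $\kappa_0=\kappa_0(\varepsilon)\le1/2$ is fixed below. If $\kappa\ge1/(1+\varepsilon)$, there is nothing to prove.

If $\kappa_0\le\kappa<1/(1+\varepsilon)$, then A3 holds with $H=I/(1-\kappa)$ and $h=1+1/\varepsilon$. Moreover $\tau_1\le1/(1-\kappa)$. Apply Theorem 1 with error $\varepsilon\kappa_0$.

If $\kappa<\kappa_0$, then A3 holds with $H=2I$ and $h=2$. Let $x$ be a dominant unit eigenvector of $F$, computed from the whole sample. A residue calculation gives $\Pi_1=\psi c^T+c\psi^T$, where $\psi=R\mathcal Cc$ is orthogonal to $c$ and $\|\psi\|_2\le\sigma$.

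Put $\vartheta=(\sigma^2+Jw^2)^{1/2}/\eta$. Using (7) in place of Lemma 6 in (12), we get $\|\Pi_j\|_2\le C\sigma j\vartheta^{j-1}$ for $1\le j\le J$. Recall that $w\le\sigma$. For small $\vartheta$, (13) therefore takes the form

$$F=f_{b_1}(A)+\psi c^T+c\psi^T+N',\qquad\zeta:=\|1_\Omega N'\|_2\le C\sigma(\vartheta+e^{-2m}).$$

The largest eigenvalue $\mu$ of $F$ satisfies $\mu\ge c^TFc$ and $(\mu-QFQ)Qx=(c^Tx)QFc$. Fix a small $t>0$. On $\Omega\cap\{|N'|\le t\}$ it follows that

$$|Qx|\le\frac{|\psi|+|N'|}{1-2e^{-2m}-2t}.$$

Consequently

$$E|Qx|^2\le\frac{(\sigma+\zeta)^2}{(1-2e^{-2m}-2t)^2}+\frac{\zeta^2}{t^2}+\sigma^2e^{-2m}.$$

Choose $t$ small, then $C_1$ large and $\kappa_0$ small, and finally $C_0$ large. The right side is then at most $(1+\varepsilon)\sigma^2$.

## 5. DETERMINATION OF THE EIGENVALUES

With the coarse filter and the whole sample, put

$$\hat\lambda_i=\operatorname{tr}(zf_{b_i})^\sharp.$$

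The error of this estimator is governed by $W$ rather than $V$. It can thus tend to zero while the eigenvector errors do not.

THEOREM 3. *Under* A1–A4, *with $C_0$ depending only on $s$ and $h$,*

$$E\min\{1,(\hat\lambda_i-\lambda_i)^2\}\le C\,W/k+(nL)^{-10}\qquad(i=1,\dots,s).$$

*Proof.* By Lemmas 8(b) and 9, on $\Omega$ we have

$$\hat\lambda_i-\lambda_i=\sum_{1\le j\le J}a_j\oint_{\Gamma_i}z\operatorname{tr}G_j+\operatorname{tr}N,$$

where $N$ is one of at most $C$ negligible matrices. The sum has norm at most $Cw$, by Lemma 7(c). The last term and the complement of $\Omega$ contribute at most $Cne^{-2m}$ to the expectation. This is below $(nL)^{-10}$ for large $C_1$.

## 6. A MODIFICATION OF THE BASIC ALGORITHM

The recursion (2) has $2^k$ states. This number can be reduced by averaging the samples in blocks first.

Let $k_0=\lceil2C_0L^2\log(nL)\rceil$, and suppose that A4 holds with $4C_0$. Split the sample into $k'=\lfloor k/q\rfloor$ blocks of size $q=\lfloor k/k_0\rfloor$, and discard what is left over. Then $k_0\le k'\le2k_0$.

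The block means have variance parameter $V/q$. Their second parameter is at most $W/q$. To see this, let $\varphi$ be a function of a block mean with $\|\varphi\|_2\le1$. By symmetry, its matrices $D_a$ in (5) equal those of the single-sample function $E\{\varphi\mid Z_1\}-E\varphi$. The squared norm of the latter is at most $1/q$, by orthogonality of the first order Hoeffding terms.

Hence A4 holds for the block means. The map $\mathcal S$ is multiplied by $k/(qk')\le1+1/k_0$, which is absorbed as at the start of the proof of Theorem 1. So Theorems 1–3 remain true, with larger constants, for estimators computed from the block means.

For the block means, the sums in (3) are obtained from $Y_\emptyset=I$ and $Y_S=\sum_{j\in S}A_jY_{S\setminus\{j\}}$. This is the subset recursion familiar from color coding [1]. The total cost is

$$O(kn^2)+(nL)^{O(L^2)}$$

arithmetic operations and $s$ symmetric eigenvalue problems, with implied constants depending on $s,h,\varepsilon$. It is polynomial for bounded $L$. No practical efficiency is claimed.

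## 7. LOWER BOUNDS AND SOME COMPARISONS OF ESTIMATION ERRORS

Consider all distributions that satisfy A1 and A2 with $s=1$, $V\le\bar V$ and $W\le\bar W$. Let $\mathcal R$ be the minimax value of $E\{\sin^2\angle(x,c_1)\}$ over this class.

We use the following case of a theorem of Lelarge and Miolane [16]. Let $g\sim N(0,I_n)$, and suppose that $\sqrt{\nu/n}\,g_pg_q$ is observed in independent standard Gaussian noise for all $p<q$. For fixed $\nu>0$ and $n\to\infty$, the least mean squared error in estimating $g_pg_q$, averaged over pairs, tends to $1-(1-1/\nu)_+^2$.

THEOREM 4. *Let $n\to\infty$, with $k,\bar V,\bar W,L$ depending on $n$.*

(a) *Suppose that $\bar V/k\to\kappa\in(0,\infty)$, $L\ge2$, $\bar W\ge2\bar V/n$, and $(\bar W+L^2)\log(nL)=o(k)$. Then*

$$\mathcal R\to\min\{\kappa,1\}.$$

(b) *Suppose that $\bar V=\bar W$ and $k\le\frac12\bar W\log n$. Then $\liminf\mathcal R\ge1/4$.*

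*Proof.* (a) The upper bound is Theorem 2. For the lower bound, fix $1<t<2$. Let $A$ have zero diagonal and off-diagonal entries $tg_pg_q/n$. With probability tending to one, $A$ satisfies A2 and $c_1$ is within $o(1)$ of $\pm g/|g|$.

Let $Z$ have zero diagonal and independent $N(0,\bar V/n)$ entries above it. Then $V\le\bar V$, and $W\le2\bar V/n$ by Lemma 1(a). The sample mean is sufficient. After rescaling it is the model above with $\nu=t^2k/\bar V\to t^2/\kappa$, and the quoted limit applies by monotonicity in $\nu$.

For a unit vector estimator $x$, put $r=E(x^Tg)^2/n$. Then

$$n^{-2}E|gg^T-nr\,xx^T|^2=1-r^2+o(1).$$

It follows that $\limsup r\le(1-\kappa/t^2)_+$. Thus $\liminf\mathcal R\ge\min\{1,\kappa/t^2\}$, and we let $t\downarrow1$.

(b) Let $A=e_ie_i^T$ with $i$ uniform on $\{1,\dots,n\}$, and let $Z$ be diagonal with independent $N(0,\bar W)$ entries. Any two of the $n$ sample distributions have Kullback–Leibler divergence $k/\bar W$. By Fano's inequality, every guess of $i$ is wrong with probability at least $1/2-o(1)$. An estimator with squared sine below $1/2$ identifies $i$, and the claim follows.

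*Remark.* The restriction $\bar W\ge2\bar V/n$ is mild, since always $W\ge V/n$. In (b) the ratio $\bar V/k$ may tend to zero, so the term $W\log n$ in A4 cannot be reduced in order. We do not claim that the term containing $L^2$ is necessary.

**The sample mean.** Fix any $\kappa>0$. Let $k=n$, $A=cc^T$ for a unit vector $c$, and

$$Z=\pm n\sqrt{\kappa/2}\,(e_pe_q^T+e_qe_p^T),$$

with a uniform pair $p\ne q$ and an independent uniform sign. Then $V/k=\kappa$ and $W\le4\kappa$, so Theorem 2 gives limiting error at most $\kappa$.

The sample mean $\bar A$ is $cc^T$ plus $\sqrt{\kappa/2}$ times the signed adjacency matrix of a random graph with $n$ edges. With probability tending to one, this graph has an isolated star of any prescribed size [9]. So the largest eigenvalue $\mu$ of $\bar A$ tends to infinity in probability. Its unit eigenvector $x$ satisfies $|x^Tc|\le|\bar Ac|/\mu$, while $E|\bar Ac|^2=1+\kappa$. The error of this method therefore tends to $1$, however small $\kappa$ is.

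**Covariance matrices.** Let $A_1=uu^T$ and $A=I+\beta cc^T$, with $\beta>0$ fixed and $n/(k\beta^2)\to r\in(0,1)$. Assume that the one-dimensional projections of $u$ have uniformly bounded fourth moments, and that $\operatorname{Var}(u^TMu)=o(n^2)$ uniformly over $\|M\|\le1$. The coordinates of $u$ need not be independent.

After rescaling, A4 follows from Lemma 1(c). By the Cauchy–Schwarz inequality,

$$\mathcal T_1(M)=\frac{\operatorname{tr}(QM)}{k\beta^2}A+o(\|M\|)$$

in operator norm. Hence A3 holds for large $n$ with $H=2I+2rA/(1-r)$, and

$$1/\tau_1\to\frac{1-r}{1+\beta r}.$$

This is the limiting squared cosine that Paul [21] found for the sample eigenvector of Gaussian data. Theorem 1 attains it, to within any $\varepsilon$, on the whole class.

**Sparse graphs.** Let $y\in\{\pm1\}^n$ be balanced and $0<\beta<1$. Draw $k\sim dn/2$ independent edges, the ordered pair $(p,q)$ having probability $(1+\beta y_py_q)/n^2$. Put $A_1=\frac n2(e_pe_q^T+e_qe_p^T)$.

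The nonzero eigenvalues of $A$ are $1$ and $\beta$, and $c_2=y/\sqrt n$. Also $V\le n/2+1$ and $W\le2$. After rescaling, Theorem 1 applies with $s=2$ whenever $d\beta^2>1$. It estimates $c_2$ with expected squared cosine at least $1-1/(d\beta^2)-\varepsilon$ for large $n$. The condition $d\beta^2>1$ is the Kesten–Stigum threshold, first reached for the stochastic block model in [17, 19].
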